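\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\Or{\mathcal{O}}

\title{Optimal Round Complexity of Parallel Coordinate Methods based on Exact Block Minimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, in every fixed dimension, how fast a smooth strongly convex function can be minimized by exact block coordinate minimization. The oracle minimizes the objective over any $m$ of the $n$ coordinates, starting from any point, and $p$ calls may be made in parallel. Let the condition number $\chi$ be large relative to $n$ and $p$, and let the accuracy be $\varepsilon\le1/\chi$. We prove that the optimal number of rounds is of order
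\[
(\log_{2p}\chi)^{\,n-m-1}\log_{2p}(1/\varepsilon).
\]
Nested bisection attains this bound, and the lower bound holds for all randomized algorithms. The case $m=1$ is the direction estimate step of Matsui, Kumagai and Kanamori, and the case $m=0$ is the gradient-sign oracle. Thus each coordinate added to the block saves exactly one logarithmic factor, and block minimization has no analogue of the cutting-plane method. The main difficulty is that the oracle returns exact real vectors. We overcome it by constructing convex functions whose partial derivatives have prescribed zero sets.
\end{abstract}

\section{Introduction}
\label{int}
In many optimization problems one can tell which of two points is better, but cannot measure the objective or its derivatives. Such pairwise comparisons suffice for a line search, so coordinate methods are natural in this setting. Jamieson, Nowak and Recht~\cite{jnr} minimize along one random coordinate at a time. Matsui, Kumagai and Kanamori~\cite{mkk} proposed the parallel method $\mathrm{BlockCD}[n,m]$. Its direction estimate step runs $m$ coordinate line searches simultaneously. Its search step then runs one line search along the sum of the displacements. Together, the two steps approximately minimize the objective over a block of $m$ coordinates.

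For condition number $\chi$, Theorem~1 of~\cite{mkk} guarantees a constant-factor reduction of the error every $O((n/m)\chi^3)$ iterations. We ask how far the dependence on $\chi$ can be improved by methods built on block minimization. We allow every block problem to be solved exactly. The method may choose the blocks and the starting points freely, and it may use many processors.

Two lines of work are close to this question. The first concerns oracles that return signs. With unrestricted comparisons, cutting-plane methods need only $\mathrm{poly}(n,\log(\chi/\varepsilon))$ queries~\cite{knt,zl,rm}. For noisy comparisons, \cite{jnr} proves a lower bound of order $n\log(1/\varepsilon)$. The gradient-sign oracle was studied by Ramdas and Singh~\cite{rs}, and its relation to comparisons is raised as a question in~\cite{mkk}. Anikin et al.~\cite[Theorem~2.10]{agzg} show that $\log_2(1/\varepsilon)$ gradient-sign vectors are necessary, and that this is tight on a restricted class. These lower bounds use well-conditioned functions and answers with finitely many values. They do not grow with $\chi$, and they do not apply to exact minimization.

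The second line concerns Tarski fixed points on the grid $\{1,\dots,N\}^n$, where nested binary search takes $O(\log^nN)$ queries~\cite{dqy}. Etessami et al.~\cite{epry} proved that this is optimal for $n=2$, by concealing one ordered search behind another. Recent lower bounds stack more concealed searches~\cite{cglry,lw}. Nested search is nevertheless suboptimal for that problem when $n\ge3$~\cite{fps}. We borrow the idea of concealed search from this literature. The new task is to realize it with a convex function, at the cost of one dimension per search, against an oracle of infinite precision.

The contributions are the following.
\begin{enumerate}
\item We prove a lower bound for all randomized algorithms that use exact minimization over blocks of $m$ coordinates. For fixed $n$ it matches nested bisection simultaneously in the block size, the condition number, the accuracy and the number of processors.
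\item We deduce that no such algorithm has complexity polynomial in $n$ and $\log(\chi/\varepsilon)$, even if a block contains half of the coordinates. In contrast, line searches along directions with two nonzero entries do achieve this complexity.
\item We show that the lower bound persists when all partial derivatives are also supplied, with a relative error that is polynomially small in $\chi$.
\end{enumerate}

Section~\ref{pre} defines the model. Section~\ref{mai} states the results, and Section~\ref{con} discusses what remains open. The proofs are in the appendices.

\section{Preliminaries}
\label{pre}
Let $n\ge2$ and $0\le m\le n-1$. We write $\F_{\sigma,L}(\R^n)$ for the class of $\sigma$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient, and put $\chi=L/\sigma$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $e_i$ is the $i$-th unit vector. The minimizer of $f$ is $x^*$, and we normalize the problem by assuming $\|x^*\|\le1$.

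\begin{df}[Block minimization oracle]
A query is a point $x\in\R^n$ and a set $I\subset\{1,\dots,n\}$ with $|I|\le m$. The answer is the minimizer $z$ of $f$ on $x+\mathrm{span}\{e_i:i\in I\}$, together with the signs of $\partial_1f(z),\dots,\partial_nf(z)$.
\end{df}

For $m=0$ this is the gradient-sign oracle. For $m\ge1$ the signs are only a convenience, since the minimizer for the query $(x,\{i\})$ reveals the sign of $\partial_if(x)$.

An algorithm works in rounds and makes at most $p$ queries in each round. The queries and the output $\hat x$ are arbitrary measurable functions of a random seed and of the answers from earlier rounds. The constants $\sigma$ and $L$ are known. Let $T_{n,m}(\chi,\varepsilon,p)$ be the least number of rounds with which some algorithm achieves $\Pr[\|\hat x-x^*\|\le\varepsilon]\ge1/2$ for every admissible $f$. We compare it with
\[
\T=(\log_{2p}\chi)^{\,n-m-1}\log_{2p}(1/\varepsilon).
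\]

With exact line searches, the model contains the method of~\cite{jnr} and every method built from the direction estimate step of~\cite{mkk}. It also contains all Jacobi, Gauss--Seidel and extrapolated schemes that use only exact block minimizers. It does not contain the oblique search step of $\mathrm{BlockCD}[n,m]$ for $m\ge2$. Nor does it give access to the individual comparisons made inside a line search.

\section{Main Results}
\label{mai}
\subsection{Algorithm}
Algorithm~\ref{alg1} is the folklore nested bisection, with warm starts and parallel evaluation. The routine $\mathrm{Nest}_k$ works on the first $k$ coordinates and reduces the distance to their joint minimizer by the factor $\lambda=3\chi$. Each search evaluates $w=\lfloor p^{1/(n-m)}\rfloor$ points at once. The full method starts at the origin and applies $\mathrm{Nest}_n$ with radii $1,\lambda^{-1},\lambda^{-2},\dots$.

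\begin{algorithm}[t]
\caption{Nested bisection $\mathrm{Nest}_k(x,\varrho)$, $m\le k\le n$}
\label{alg1}
\begin{algorithmic}
\STATE {\bf Input:} $x$ within distance $\varrho$ of the minimizer of $f$ on $x+\mathrm{span}\{e_1,\dots,e_k\}$.
\STATE If $k=m$, return the oracle's minimizer for $(x,\{1,\dots,m\})$.
\STATE {\bf (Inner step)} For a number $t$, obtain $\tilde z(t)$ by replacing $x_k$ with $t$ and applying $\mathrm{Nest}_{k-1}$ four times, with radii $\lambda\varrho,\varrho,\varrho/\lambda,\varrho/\lambda^2$.
\STATE {\bf (Search)} Set $[t^-,t^+]=[x_k-\varrho,x_k+\varrho]$.
\WHILE{$t^+-t^->\varrho/\lambda^3$}
\STATE Cut $[t^-,t^+]$ into $w+1$ equal parts. Label $t^-$ low and $t^+$ high.
\STATE In parallel, label each cut point $t$ low if $\partial_kf(\tilde z(t))<0$, and high otherwise.
\STATE Keep a part whose left end is low and whose right end is high.
\ENDWHILE
\STATE {\bf Output:} $\tilde z(t^-)$.
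\end{algorithmic}
\end{algorithm}

\begin{theo}
\label{upper}
Let $\chi\ge2p$ and $\varepsilon\le1/\chi$. Nested bisection finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ in at most $(Kn)^{n-m}\,\T$ rounds, where $K$ is an absolute constant.
\end{theo}
See Appendix~\ref{pf.upper} for the proof.

\subsection{Lower Bound under Exact Oracle}
The main result says that no level of the nesting can be avoided.

\begin{theo}
\label{lower}
There is an absolute constant $K\ge2$ with the following property. Let $\log_{2p}\chi\ge K^n$ and $\varepsilon\le1/\chi$. Then there is a random function $f\in\F_{\sigma,L}(\R^n)$ with $\|x^*\|\le1$, taking finitely many values, such that every algorithm with fewer than $K^{-n^2}\T$ rounds satisfies
\[
\Pr[\|\hat x-x^*\|\le\varepsilon]\le\frac1{50}.
\]
In particular, $\mathbb{E}[f(\hat x)-f(x^*)]\ge0.49\,\sigma\varepsilon^2$.
\end{theo}

The proof is in Appendices~\ref{pf.lower} and~\ref{pf.stage}. Here is its outline. After a linear change of variables, the coordinate directions become nearly parallel vectors $b_1,\dots,b_n$. The function has $n$ levels, and level $k$ hides a random hypersurface $y_k=h_k(y_{k+1},\dots,y_n)$. A query should learn about level $k+1$ only if it lies close to the first $k$ hypersurfaces. A block minimization solves the first $m$ levels at once, and each remaining level costs one search.

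It is easy to make the influence of the deeper levels small. But an exact minimizer reveals arbitrarily small influences, so they must be removed completely. We first write down a vector field $G$ in which the deeper levels are switched off where they should be invisible. This field need not be a gradient. We then construct a strongly convex $F$ such that $b_i^T\nabla F$ and $b_i^TG$ have exactly the same zero set for every $i$. The construction applies a Whitney-type extension theorem $n$ times, first where all the zero sets meet and last on the zero sets themselves.

\subsection{Query Complexity}
\begin{cor}
\label{cor}
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{lower}, $T_{n,m}(\chi,\varepsilon,p)=\Theta(\T)$, with constants depending only on $n$. In this range, $p$ processors give a speed-up of order $(\log2p)^{n-m}$.
\item[(b)] Even for $m=\lfloor n/2\rfloor$, the query complexity $T_{n,m}(\chi,\varepsilon,1)$ is not bounded by any polynomial in $n$, $\log\chi$ and $\log(1/\varepsilon)$.
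\end{enumerate}
\end{cor}
Part (a) combines the two theorems. For (b), take $\log_2\chi=K^{4n}$ and $\varepsilon=1/\chi$. The lower bound is then at least
\[
K^{-n^2}(\log_2\chi)^{n/2}=(\log_2\chi)^{n/4}=(\log\chi)^{\Omega(\log\log\chi)}.
\]

Part (a) can also be stated as a convergence rate. For large $\chi$, and as the number $Q$ of sequential queries tends to infinity, the optimal worst-case error is
\[
\mathbb{E}[f(\hat x_Q)-f(x^*)]=\exp\Big\{-\Theta\Big(\frac{Q}{(\log\chi)^{n-m-1}}\Big)\Big\}.
\]
So in fixed dimension, the direction estimate step alone allows the factor $\chi^3$ of~\cite{mkk} to be lowered to $(\log\chi)^{n-2}$, and no further.

Oblique line searches change the picture. The next statement is a variant of known cutting-plane results~\cite{knt,zl}, and it uses the gradient-direction estimator of~\cite{zl}. We prove it in Appendix~\ref{pf.two} for completeness.

\begin{prop}
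\label{two}
Suppose that exact line searches are available along all directions with at most two nonzero entries. Then $O(n^2\log(n\chi)\log(n\chi/\varepsilon))$ line searches suffice to reach accuracy $\varepsilon\le1$.
\end{prop}
For fixed $n$ and $\varepsilon=1/\chi$, this is $O(\log^2\chi)$, whereas block minimization needs $\Theta(\log^{n-m}\chi)$ queries. Hence freely chosen line searches inside coordinate planes are asymptotically more powerful than exact minimization over $n-3$ coordinates.

\subsection{Generalization to Approximate Gradient Oracle}
The lower bound does not come from the coarseness of the signs.

\begin{theo}
\label{digits}
Each function $f$ in Theorem~\ref{lower} can be equipped with a map $g:\R^n\to\R^n$ satisfying
\[
|g_i(x)-\partial_if(x)|\le\chi^{-1/K^n}|\partial_if(x)|\qquad\text{for all $x$ and $i$},
\]
so that Theorem~\ref{lower} remains true when the oracle also returns $g(z)$.
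\end{theo}
The query $(x,\emptyset)$ then returns every partial derivative at $x$ with a number of significant digits proportional to $\log\chi$. Theorems~\ref{lower} and~\ref{digits} are proved together.

\section{Conclusion}
\label{con}
We determined the round complexity of exact block coordinate minimization in fixed dimension. Nested bisection is optimal for every block size, and additional processors only enlarge the base of the logarithms. The result also separates comparisons from gradient signs and coordinate line searches: the exponent of $\log\chi$ is bounded for the former and grows linearly with $n$ for the latter.

The lower bound requires $\chi$ to be doubly exponential in $n$. It therefore limits what can be guaranteed in general, and does not predict behavior at moderate condition numbers. The tight bound for smaller $\chi$ is not settled here. It also remains to decide whether the exponent can be made independent of $n$ using only comparisons along coordinate lines, or only the particular search direction of $\mathrm{BlockCD}[n,m]$.

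\appendix

\section{Proof of Theorem~\ref{upper}}
\label{pf.upper}
\begin{proof}
We show by induction that $\mathrm{Nest}_k(x,\varrho)$ returns a point within $\varrho/\lambda$ of its target. This is clear for $k=m$.

Let $k>m$. Let $z(t)$ be the minimizer over the first $k-1$ coordinates after $x_k$ is replaced with $t$, and let $z(t^*)$ be the target. Strong convexity and smoothness give
\[
\sigma\|z(t)-z(t^*)\|^2\le\partial_kf(z(t))\,(t-t^*)\le L\|z(t)-z(t^*)\|\,|t-t^*|.
\]
Hence $\|z(t)-z(t^*)\|\le\chi|t-t^*|$. Also, $\partial_kf(z(t))$ has the sign of $t-t^*$ and magnitude at least $\sigma|t-t^*|$.

For $|t-x_k|\le\varrho$, the inner step starts within $\varrho+2\chi\varrho\le\lambda\varrho$ of $z(t)$. By induction, $\|\tilde z(t)-z(t)\|\le\eta:=\varrho/\lambda^3$. So the label of $t$ is correct whenever $|t-t^*|>\chi\eta$, and $t^*\in[t^--\chi\eta,\,t^++\chi\eta]$ throughout the search. At the end $|t^--t^*|\le2\chi\eta$. The output is therefore within $\eta+2\chi^2\eta\le\varrho/\lambda$ of $z(t^*)$.

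At most $w^{n-m}\le p$ queries are made at once. Since $\log(w+1)\ge(\log2p)/(n+1)$, the loop is executed $O(n\log_{2p}\chi)$ times. Thus each level multiplies the number of rounds by $O(n\log_{2p}\chi)$. Finally, $\mathrm{Nest}_n$ is applied at most $2\log(1/\varepsilon)/\log\chi$ times.
\end{proof}

\section{Proof of Theorems~\ref{lower} and~\ref{digits}}
\label{pf.lower}
Below, $C$ denotes positive quantities of size $2^{O(n^3)}$ that depend only on $n$ and may change from line to line. Let $N$ be an integer with $\log_{2p}N\ge K_1^n$, where $K_1$ is a sufficiently large absolute constant. Then $N^{1/8}$ exceeds $p$, $(\log_2N)^n$ and every $C$ that occurs. Put
\begin{gather*}
A=N^{9n},\qquad W=A^3,\qquad P=W^{n+1},\qquad \Delta=\lfloor\tfrac14\log_{2p}N\rfloor,\\
s_1=1,\qquad s_k=P^{-8^{k-1}}\quad(2\le k\le n+2),\qquad R=1/s_{n+2}.
\end{gather*}
Let $D=\mathrm{diag}(W,W^2,\dots,W^n)$ and $q(y)=\frac12y^TDy$. Define
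\[
b_i=(s_1,\ i\,s_2,\ i^2s_3,\ \dots,\ i^{n-1}s_n)^T,\qquad i=1,\dots,n,
\]
so that $1\le\|b_i\|\le2$. Let $B$ have columns $b_1,\dots,b_n$, and let $B_I$ have columns $b_i$, $i\in I$. The Vandermonde matrix $(i^{k-1})_{i\in I,\,k\le|I|}$ has a nonzero integer determinant and entries at most $n^n$, so its inverse has norm at most $C$. Consequently
\begin{equation}
\label{vand}
\|\tau\|\le\frac{C}{s_{|I|}}\max_{k\le|I|}|(B_I\tau)_k|.
\end{equation}
We work in variables $y$ proportional to $Bx$. A query is then a \emph{slice} $y+\mathrm{range}\,B_I$ with $|I|\le m$. The following lemma, proved in Appendix~\ref{pf.stage}, gives one stage of the hard instance.

\begin{lem}
\label{stage}
There are a random function $F$, a random map $S:\R^n\to\R^n$ and a random point $a\in[0,1]^n$, taking finitely many values, with the following properties. Let $U$ be the closed ball of radius $1/A$ about $a$.
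\begin{enumerate}
\item[(i)] $F\in\F_{1,2P}(\R^n)$. Moreover, $F(y)=q(y)$ for $\|y\|\ge R^2/2$, and $\nabla F(y)=D(y-a)$ on $U$.
\item[(ii)] $|S_i-b_i^T\nabla F|\le|b_i^T\nabla F|/N$ on $\R^n$ for every $i$.
\item[(iii)] Suppose that a slice is answered by the minimizer $z$ of $F$ on it and by $S(z)$. For any algorithm with
\[
T_0=\lfloor2^{-n}\Delta(\Delta/7^n)^{n-m-1}\rfloor
\]
rounds, the probability that a queried slice meets $U$ is at most $1/100$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorems~\ref{lower} and~\ref{digits}]
We have $R^3=N^\nu$ with $\nu=81n(n+1)8^{n+1}$. Take $N=\lfloor\chi^{1/\nu}\rfloor$. If $K$ is large, then $N\ge\chi^{1/(2\nu)}\ge\chi^{1/K^n}$ and $\log_{2p}N\ge K_1^n$. Put $r=R^{-3}$ and $J=\lfloor\log(1/\varepsilon)/\log\chi\rfloor\ge1$. Then $\varepsilon\le r^J$, and $JT_0/2\ge K^{-n^2}\T$ for large $K$.

We nest $J$ rescaled stages. This is a standard way to obtain a factor $\log(1/\varepsilon)$; compare \cite[Theorem~D.1]{dorn}. Let $(F^{(j)},S^{(j)},a^{(j)})$, $j=1,\dots,J$, be independent copies from Lemma~\ref{stage}. Starting from $c_0=0$ and $f_0=q$, define
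\begin{gather*}
c_j=c_{j-1}+r^{j-1}a^{(j)},\qquad
\tilde F_j(y)=r^{2(j-1)}F^{(j)}\big((y-c_{j-1})/r^{j-1}\big),\\
f_j=f_{j-1}+\tilde F_j-q(\cdot-c_{j-1}).
\end{gather*}
Let $U_j$ be the closed ball of radius $r^{j-1}/A$ about $c_j$, and let $U_0=\R^n$. These sets are nested. By (i) and induction:
\begin{itemize}
\item $f_j-\tilde F_j$ is constant on $U_{j-1}$, and $f_j-q(\cdot-c_j)$ is constant on $U_j$;
\item for $j\ge2$, $f_j=f_{j-1}$ outside the ball concentric with $U_{j-1}$ of half its radius.
\end{itemize}
Membership in $\F_{1,2P}$ is a local property, so $f_j\in\F_{1,2P}(\R^n)$. Its minimizer is $c_j$, and $\|c_j\|\le2\sqrt n$. For a point $y$, take the largest $j\le J$ with $y\in U_{j-1}$, and put
\[
\tilde S(y)=r^{j-1}S^{(j)}\big((y-c_{j-1})/r^{j-1}\big).
\]
By (ii), $\tilde S$ approximates each entry of $B^T\nabla f_J$ with relative error $1/N$. The oracle answers a slice with the minimizer $z$ of $f_J$ on it and with $\tilde S(z)$.

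Consider a slice that misses $U_j$. On it, $f_J=f_j$. If the minimizer of $\tilde F_j$ on the slice lies in $U_{j-1}$, it is also the minimizer of $f_j$, because the gradients agree there. Otherwise, for the same reason, the minimizer of $f_j$ lies outside $U_{j-1}$, and so it is the minimizer of $f_{j-1}$. In both cases the answer is determined by the first $j-1$ copies and one query to the $j$-th copy.

Let $\tau_j\le\infty$ be the first round in which a queried slice meets $U_j$, with $\tau_0=1$. Call $j$ \emph{fast} if $\tau_{j-1}<\infty$ and $\tau_j<\tau_{j-1}+T_0$. Condition on the seed and on the first $j-1$ copies. This fixes $\tau_{j-1}$ and all answers before that round. From that round on, and until a slice meets $U_j$, the run can be reproduced by an algorithm for the $j$-th copy. By (iii), $j$ is fast with probability at most $1/100$. By Markov's inequality, with probability at least $49/50$ at most $J/2$ indices are fast, and then $\tau_J\ge1+JT_0/2$. Now append one round that queries the output point with $I=\emptyset$. It follows that an algorithm with fewer than $JT_0/2$ rounds outputs a point of $U_J$ with probability at most $1/50$.

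Finally, let $f(x)$ be a positive multiple of $f_J(RBx)$, and let $g(x)$ be the same multiple of $R\tilde S(RBx)$. We have $\|B\|\le2\sqrt n$, and $\|B^{-1}\|\le R/(2\sqrt n)$ by \eqref{vand}. Hence $\|x^*\|\le1$, and the condition number is at most $2PR^2\le R^3\le\chi$. So a fixed choice of the multiple gives $f\in\F_{\sigma,L}(\R^n)$. The entries of $g$ have relative error at most $1/N$, and in particular they have the correct signs. If $\|\hat x-x^*\|\le\varepsilon$, then
\[
\|RB\hat x-c_J\|\le2\sqrt n\,Rr^J\le r^{J-1}/A,
\]
that is, $RB\hat x\in U_J$. This proves both theorems.
\end{proof}

\section{Proof of Lemma~\ref{stage}}
\label{pf.stage}
We write $y_{>k}=(y_{k+1},\dots,y_n)$. For a map $u$, let $\|u\|_*$ be the larger of $\sup\|u\|$ and the Lipschitz constant of $u$.

\subsection{Construction}
Put $H=3n+3$. Fix smooth functions $\varphi,\omega,\beta:\R\to[0,1]$, whose first three derivatives are bounded by absolute constants, such that:
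\begin{itemize}
\item $\varphi=1$ on $[-\frac14,\frac14]$, $\varphi=0$ outside $[-\frac34,\frac34]$, and $\sum_{j\in\Z}\varphi(t-j)=1$;
\item $\omega$ is nondecreasing, $\omega=0$ on $(-\infty,\frac12]$, and $\omega=1$ on $[1,\infty)$;
\item $\beta=1$ on $[-3n,3n]$, $\beta=0$ outside $(-H,H)$, and $|\beta'|\le\frac12$.
\end{itemize}

\paragraph{Keys.}
For $k=1,\dots,n$, let
\[
\ell_k=N^{-3(n-k)},\qquad\Gamma_k=\{\gamma\in\ell_k\Z^{n-k}:\|\gamma\|_\infty\le3(n-k)\}.
\]
The set $\Gamma_n$ is a single point. Each $\gamma\in\Gamma_k$ carries a \emph{key} $\xi_\gamma$ of level $k$. All keys are independent and uniform on $\{1/N,2/N,\dots,1\}$. Define
\[
h_k(y_{>k})=\sum_{\gamma\in\Gamma_k}\xi_\gamma\prod_{l>k}\varphi\Big(\frac{y_l-\gamma_l}{\ell_k}\Big)\in[0,1],
\qquad t_k(y)=y_k-h_k(y_{>k}).
\]
We call the product the \emph{weight} of $\gamma$ at $y$. Define $a$ by $a_k=h_k(a_{>k})$ for $k=n,\dots,1$. Inductively, $a_{>k}\in\Gamma_k$ and $a_k$ is its key. Hence $h_k=a_k$ on a neighborhood of $U$.

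\paragraph{A preliminary function.}
For $h\in[0,1]$ let
\[
\Lambda(z,h)=\int_0^z\beta(t)\big[-h+(1+h)\,\omega(N(t-h))-(1-h)\,\omega(N(h-t))\big]\,dt.
\]
The bracket is nondecreasing in $t$. It equals $-h$ for $|t-h|\le1/(2N)$, and it equals $\mathrm{sign}(t-h)$ for $|t-h|\ge1/N$. Put
\begin{gather*}
\psi_k(y)=\Lambda(y_k,h_k(y_{>k}))\prod_{l>k}\beta(y_l),\qquad v=\sum_{k=1}^nW^k\psi_k,\\
\zeta(y)=\prod_{l=1}^n\beta(y_l/R),\qquad F_0=q+\zeta v,\qquad
\Theta_k=\prod_{l<k}\big(1-\omega(N|t_l|)\big).
\end{gather*}
The derivatives of $\psi_k$ and $\Theta_k$ of orders $0$ to $3$ are bounded by $C(N/\ell_1)^3\le A$. Since $\partial_k^2\psi_k\ge-\frac12$, every $z\in\R^n$ satisfies
\[
z^T\nabla^2\psi_k\,z\ge-\tfrac12z_k^2-2A|z_k|\|z_{>k}\|-A\|z_{>k}\|^2\ge-\tfrac58z_k^2-9A^2\|z_{>k}\|^2.
\]
Summing with weights $W^k$ gives $\nabla^2v\succeq-(\frac58+18A^2/W)D\succeq-\frac34D$. The terms of $\nabla^2F_0$ that contain derivatives of $\zeta$ have norm at most $CP/R\le1$. Therefore
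\begin{equation}
\label{hess}
2\,\mathrm{Id}\preceq\nabla^2F_0\preceq P\,\mathrm{Id}.
\end{equation}

The product $\prod_{l>k}\beta(y_l)$ equals $1$ wherever $h_k\ne0$. So $y_k+\partial_k\psi_k$ vanishes at $y_k=h_k$, and its slope in $y_k$ is at least $\frac12$. The terms with $l<k$ contribute at most $2AW^{k-1}$ to $\partial_kv$. Thus
\begin{equation}
\label{near}
|t_k|\le2|\partial_k(q+v)|+4A/W.
\end{equation}

\paragraph{The field shown to the algorithm.}
Define
\[
G_k(y)=W^ky_k+\zeta\,\Theta_k\,\partial_kv,\qquad S=B^TG.
\]
The map $G(y)-Dy$ is bounded, and the first two derivatives of $G$ have norm at most $P$. Let
\[
Z_I=\{y:S_i(y)=0\text{ for all }i\in I\},\qquad E_j=\bigcup_{|I|=j}Z_I,
\]
so that $E_0=\R^n$ and $E_{n+1}=\emptyset$. The matrix $B_I^TDB_I$ is invertible, so the equation $B_I^TG(y+B_I\tau)=0$ is a fixed-point equation for a bounded continuous map of $\tau$. Brouwer's theorem gives
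\begin{equation}
\label{brouwer}
Z_I\cap(y+\mathrm{range}\,B_I)\ne\emptyset\qquad\text{for all $y$ and $I$}.
\end{equation}
Let $X=U\cup\{y:\|y\|_\infty\ge HR\}$. On $U$ we have $\Theta_k=\zeta=1$ and $\nabla F_0(y)=D(y-a)$. On the rest of $X$, both $\zeta$ and $\nabla\zeta$ vanish.

\subsection{Realization by a Convex Function}
The first lemma says that $S$ is closer to $B^T\nabla F_0$ where more of its entries vanish.

\begin{lem}
\label{strata}
For $0\le j\le n$ there is a smooth map $r^j:\R^n\to\R^n$ that vanishes on $X$, satisfies $\|r^j\|_*\le CPs_{j+2}$, and equals $S-B^T\nabla F_0$ on a neighborhood of $E_j$.
\end{lem}
\begin{proof}
We have $G_k-\partial_kF_0=-\zeta(1-\Theta_k)\partial_kv-v\,\partial_k\zeta$. Define
\[
r_i^j=-\sum_{k=j+2}^n i^{k-1}s_k\,\zeta(1-\Theta_k)\partial_kv-v\,b_i^T\nabla\zeta.
\]
This vanishes on $X$, and the norm bound holds because $1/R\le s_{j+2}$. It remains to show that, near any $y\in E_j$, we have $(1-\Theta_k)\partial_kv=0$ for all $k\le\min\{j+1,n\}$. For $j=0$ this holds because $\Theta_1=1$, so let $j\ge1$.

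Observe that if $|y_l|>H$, then $\partial_kv=0$ near $y$ for all $k\le l$, because every term contains $\beta(y_l)$ or $\beta'(y_l)$. This settles the case in which $|y_l|>H$ for some $l>j$.

Otherwise $|G_l(y)|\le P$ for all $l>j$. For some $I$ of size $j$ we have
\[
\sum_{k\le j}i^{k-1}s_kG_k(y)=-\sum_{l>j}i^{l-1}s_lG_l(y),\qquad i\in I.
\]
Inverting the Vandermonde matrix gives $|G_k(y)|\le CPs_{j+1}/s_j\le P^{-6}$ for $k\le j$. If $|y_k|>H$ for such a $k$, the observation gives $G_k(y)=W^ky_k$, which is a contradiction. Hence $\|y\|_\infty\le H$ and $\zeta(y)=1$.

Now suppose that $\Theta_k=1$ near $y$, where $k\le j$. Then $G_k(y)=\partial_k(q+v)(y)$, and \eqref{near} gives $|t_k(y)|<1/(2N)$. So $\Theta_{k+1}=1$ near $y$. Induction from $\Theta_1=1$ completes the proof.
\end{proof}

We use the extension theorem of Wells~\cite{wells} and Le Gruyer~\cite{lg}. Let $E\subset\R^n$, $u:E\to\R$, $V:E\to\R^n$ and $M'>0$. Suppose that, for all $y,y'\in E$,
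\[
u(y')\le u(y)+\tfrac12(V(y)+V(y'))^T(y'-y)+\frac{M'}4\|y-y'\|^2-\frac{\|V(y)-V(y')\|^2}{4M'}.
\]
The theorem states that $u$ extends to a function on $\R^n$ whose gradient is $M'$-Lipschitz and equals $V$ on $E$.

\begin{lem}
\label{ext}
Suppose that $V:E\to\R^n$ satisfies, for all $y,y'\in E$,
\[
\|V(y)\|\le M,\qquad\|V(y)-V(y')\|\le M\|y-y'\|,\qquad|V(y)^T(y'-y)|\le M\|y-y'\|^2.
\]
Then there is $u\in C^1(\R^n)$ with $u=0$ and $\nabla u=V$ on $E$, and $\|\nabla u\|_*\le6M$.
\end{lem}
\begin{proof}
Extend $V$ by zero to all points at distance at least $1$ from $E$. The three inequalities persist. Apply the extension theorem with $u=0$ and $M'=5M$. Its condition holds because $-1+\frac54-\frac1{20}>0$. At distance less than $1$ from $E$ we have $\|\nabla u\|\le M+5M$, and elsewhere $\nabla u=0$.
\end{proof}

\begin{lem}
\label{real}
For $j=n+1,n,\dots,1$ there is $u_j\in C^1(\R^n)$ such that $u_j$ and $\nabla u_j$ vanish on $X$, $\|\nabla u_j\|_*\le s_{j+1}$, and
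\begin{equation}
\label{zero}
b_i^T\nabla(F_0+u_j)(y)=0\qquad\text{whenever $y\in E_j$ and $S_i(y)=0$}.
\end{equation}
\end{lem}
\begin{proof}
Take $u_{n+1}=0$. Given $u_{j+1}$, put
\[
\Phi=F_0+u_{j+1},\qquad\rho=r^j-B^T\nabla u_{j+1},\qquad\mu=1/s_{j+1}.
\]
Then $s_{j+2}=\mu^{-8}$ and $\mu\ge P^2/s_j^2$. By \eqref{hess}, $\Phi$ is $1$-strongly convex. By Lemma~\ref{strata}, $\|\rho\|_*\le\mu^{-7}$, $\rho=0$ on $X$, and
\begin{equation}
\label{resid}
B^T\nabla\Phi=S-\rho\qquad\text{on }E_j.
\end{equation}

\emph{Step 1: the correction on one set $Z_I$.}
Let $|I|=j$. Let $Y_I$ be the matrix with columns $\nabla S_i$, $i\in I$, and put $M_I=B_I^TY_I$. Both satisfy $\|\cdot\|_*\le CP\le\mu$. The identity in Lemma~\ref{strata} holds on a neighborhood of $Z_I$, so we may differentiate it. On $Z_I$, therefore, $M_I$ differs from $B_I^T\nabla^2F_0B_I$ by at most $CPs_{j+2}$. By \eqref{vand} and \eqref{hess}, $\|M_I^{-1}\|\le C/s_j^2\le\mu$ there. On $Z_I$ define
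\[
V_I=Y_IM_I^{-1}\rho_I,\qquad\text{where }\rho_I=(\rho_i)_{i\in I}.
\]
Then $B_I^TV_I=\rho_I$ and $\|V_I\|\le\mu^2\|\rho_I\|\le\mu^{-5}$.

Let $y,y'\in Z_I$. We have $\|M_I^{-1}(y)-M_I^{-1}(y')\|\le\mu^3\|y-y'\|$. The functions $S_i$, $i\in I$, vanish at both points, so Taylor's formula gives $\|Y_I(y)^T(y'-y)\|\le\mu\|y-y'\|^2$. Hence
\begin{equation}
\label{same}
\|V_I(y)-V_I(y')\|\le3\mu^{-3}\|y-y'\|,\qquad|V_I(y)^T(y'-y)|\le\mu^{-5}\|y-y'\|^2.
\end{equation}

\emph{Step 2: compatibility.}
Let $y\in Z_I$. Suppose that either $y'\in X$, or $S_l(y')=0$ for some $l\notin I$. We claim that
\begin{equation}
\label{cross}
\|V_I(y)\|\le C\mu^{-3}\|y-y'\|.
\end{equation}
In the first case this follows from $\rho(y')=0$.

In the second case put $I'=I\cup\{l\}$. By \eqref{brouwer} there is $y''\in Z_{I'}$ with $y-y''=B_{I'}\tau$, and $\|\tau\|\le C\mu\|y-y''\|$ by \eqref{vand}. Since $y''\in E_{j+1}$, the induction hypothesis gives $B_{I'}^T\nabla\Phi(y'')=0$. Then \eqref{resid} gives $\rho_{I'}(y'')=0$. Strong convexity and \eqref{resid} at $y$ now yield
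\begin{align*}
\|y-y''\|^2&\le\tau^TB_{I'}^T\nabla\Phi(y)\le\|\tau\|\big(|S_l(y)|+\|\rho_{I'}(y)\|\big)\\
&\le C\mu\|y-y''\|\big(\mu\|y-y'\|+\mu^{-7}\|y-y''\|\big).
\end{align*}
As $C\mu^{-6}\le\frac12$, we obtain $\|y-y''\|\le C\mu^2\|y-y'\|$. Hence $\|\rho_I(y)\|\le C\mu^{-5}\|y-y'\|$, and \eqref{cross} follows.

\emph{Step 3: extension.}
Taking $y'=y$ in \eqref{cross} shows that $V_I$ vanishes wherever $Z_I$ meets $X$ or another set $Z_{I''}$ with $|I''|=j$. So the maps $V_I$, together with the zero map on $X$, define a single map $V$ on $E_j\cup X$.

This map satisfies the hypotheses of Lemma~\ref{ext} with $M=C\mu^{-3}$. For two points of the same $Z_I$, use \eqref{same}. For any other pair, \eqref{cross} bounds the nonzero values of $V$ at both points by $C\mu^{-3}\|y-y'\|$, which suffices. Let $u$ be the resulting function and put $u_j=u_{j+1}+u$. Then $u_j$ and $\nabla u_j$ vanish on $X$, and
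\[
\|\nabla u_j\|_*\le\mu^{-8}+C\mu^{-3}\le s_{j+1}.
\]
If $y\in E_j$ and $S_i(y)=0$, then $y\in Z_I$ for some $I$ of size $j$ that contains $i$. Therefore $b_i^T\nabla(\Phi+u)(y)=-\rho_i(y)+\rho_i(y)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stage}, parts (i) and (ii)]
Let $F=F_0+u_1$. Part (i) follows from \eqref{hess}, Lemma~\ref{real}, the form of $F_0$ on $X$, and $\sqrt nHR\le R^2/2$.

For (ii), fix $y$ and $i$. By \eqref{brouwer}, $S_i$ has a zero $y^0$ on the line $y+\R b_i$. By \eqref{zero}, $b_i^T\nabla F(y^0)=0$, so strong convexity gives $|b_i^T\nabla F(y)|\ge\|y-y^0\|$. The function
\[
S_i-b_i^T\nabla F=r_i^0-b_i^T\nabla u_1
\]
vanishes at $y^0$ and has Lipschitz constant at most $CPs_2\le1/N$. This proves (ii).
\end{proof}

\subsection{The Search Problem}
A \emph{$\delta$-cell} is a product of intervals $[j\delta,(j+1)\delta)$ with $j\in\Z$. Put $\delta_k=\ell_k/N^2$, so that $\delta_{k+1}=N\ell_k$. We define oracles $\Or_1,\dots,\Or_n$. A query to $\Or_k$ is a point $(y_k,\dots,y_n)$.
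\begin{itemize}
\item If $|t_k|>1/N$ throughout the $\delta_k$-cell of the query, the query is \emph{stopped} at level $k$. The answer is the sign of $t_k$.
\item Otherwise the query \emph{passes} level $k$. The answer lists the keys at those corners of the $\ell_k$-cell of $y_{>k}$ that lie in $\Gamma_k$. If $k<n$, it also contains the answer of $\Or_{k+1}$ at $y_{>k}$.
\end{itemize}
The grids are nested, so the answer depends only on the $\delta_k$-cell of the query. On that cell $t_k$ varies by at most $C\delta_k/\ell_k\le1/N$. Hence a passing query has $|t_k|\le2/N$. A query \emph{wins} if it passes all levels $k,\dots,n$. Let $\pi_k(T)$ be the supremum, over algorithms with at most $T$ rounds of $p$ queries to $\Or_k$, of the probability of making a winning query.

\begin{lem}
\label{game}
For $T_k=\Delta(\Delta/7^n)^{n-k}$, we have $\pi_k(T_k)\le1/100$.
\end{lem}
\begin{proof}
Consider an algorithm for $\Or_k$ with $T\le T_k\le N^{1/8}$ rounds. A query \emph{touches} $\gamma\in\Gamma_k$ if $\gamma$ is a corner of the $\ell_k$-cell of $y_{>k}$. The key $\xi_\gamma$ is \emph{revealed} in the first round in which a query that passes level $k$ touches $\gamma$. We say that $\gamma$ is \emph{hit} in that round if one such query gives it weight at least $2^{-n}$. The hit is \emph{early} if that round is among the first $2\Delta$ rounds that touch $\gamma$.

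\emph{Step 1: early hits are unlikely.}
Fix the seed and all keys except $\xi_\gamma$. Answers to queries that do not touch $\gamma$ do not depend on $\xi_\gamma$. In particular, neither does the event that $\gamma$ is ever touched. Before $\xi_\gamma$ is revealed, each query that touches $\gamma$ is answered by a sign that is monotone in $\xi_\gamma$. So a round that touches $\gamma$ without revealing it has at most $p+1$ outcomes.

Consider the runs for all $N$ values of $\xi_\gamma$, each up to the round of revelation. Their first $2\Delta$ touching rounds contain, in total, at most
\[
p\sum_{i<2\Delta}(p+1)^i\le(p+1)^{2\Delta}\le\sqrt N
\]
distinct queries. A query in which $\gamma$ has weight at least $2^{-n}$ passes for at most $2^{n+2}+1$ values of $\xi_\gamma$. Thus the conditional probability that $\gamma$ is hit early is at most $CN^{-1/2}$, and it is zero if $\gamma$ is never touched. At most $2^npT$ points are touched in a run. Summing over $\gamma$ and taking expectations gives
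\begin{equation}
\label{early}
\Pr[\text{some hit is early}]\le CpTN^{-1/2}\le N^{-1/8}.
\end{equation}
For $k=n$, a win within $\Delta$ rounds implies an early hit. Hence $\pi_n(T_n)\le N^{-1/8}$. From now on let $k<n$.

\emph{Step 2: the location of passing queries.}
Call $y_{>k}$ \emph{remote} if $|y_l|>3(n-k)-1$ for some $l>k$. At the levels strictly between $k$ and $l$, the cell of such a point has no corner that carries a key. If level $l$ is reached, the query is stopped with the sign of $y_l$. So at a remote point the answer of $\Or_{k+1}$ is independent of all keys, and the query does not win.

Consider a query that passes level $k$ in round $t$. If $\|y_{>k}\|_\infty\le3(n-k)-\ell_k$, all corners of its cell carry keys, and one corner has weight at least $2^{-n}$. Either that corner is hit in round $t$, or its key was revealed by an earlier passing query $y'$. In the latter case $\|y_{>k}-y'_{>k}\|_\infty\le2\ell_k$, and we repeat the argument with $y'$. The total distance travelled is at most $2T\ell_k\le\delta_{k+1}$. We conclude that $y_{>k}$ is remote, or lies within $\ell_\infty$-distance $\delta_{k+1}$ of a point that was hit by round $t$.

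\emph{Step 3: removing one level.}
We simulate the algorithm using only $\Or_{k+1}$. The simulator draws the keys of level $k$ itself and groups the rounds into epochs of length $\Delta$. Before each epoch, it takes every $\gamma$ that has been touched in at least $\Delta$ rounds and has not yet been treated. It queries $\Or_{k+1}$ on the $\delta_{k+1}$-cell of $\gamma$ and on all neighboring cells. During the epoch it makes no queries. It gives up if it needs an answer of $\Or_{k+1}$ at a point that is neither remote nor in a cell already queried.

At most $2^npT/\Delta$ points are treated, with at most $3^n$ queries each. At most $T/\Delta$ epochs follow the first. So the queries fit into $6^nT/\Delta+T/\Delta\le T_{k+1}$ rounds.

Suppose that no hit is early. Then every point that is hit was touched in at least $\Delta$ rounds before the epoch of the hit, so it has been treated. By Step 2 the simulator never gives up. Moreover, if the algorithm wins, then the simulator has queried a winning cell. By \eqref{early},
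\[
\pi_k(T_k)\le\pi_{k+1}(T_{k+1})+N^{-1/8}.
\]
Hence $\pi_k(T_k)\le nN^{-1/8}\le1/100$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stage}, part (iii)]
First we show that $G(y)$ is determined by $y$ and the answer of $\Or_1$ at $y$. At each level $l$ that is passed, the revealed keys determine $h_l$ near $y$. This suffices if the query wins. Suppose instead that it is stopped at level $k$. For $l>k$ we have $\Theta_l(y)=0$, so $G_l(y)=W^ly_l$. For $l\le k$, the only term of $G_l$ that could involve further keys is
\[
\partial_k\psi_k(y)=\mathrm{sign}(t_k)\prod_{l'\ge k}\beta(y_{l'}),
\]
and this sign is part of the answer.

By (ii), the minimizer of $F$ on $y+\mathrm{range}\,B_I$ is the unique point of that slice in $Z_I$. So the answer to a slice is determined by the answers of $\Or_1$ at all of its points.

We now obtain all these answers from the keys of levels $1,\dots,m$ and at most $2^n$ nonadaptive queries to $\Or_{m+1}$. For $m=0$ the slice is a point, and there is nothing to prove. For $m\ge1$, enlarge the slice so that $|I|=m$. A point with $|y_k|>2$ for some $k\le m$ is stopped at one of the first $m$ levels, so its answer is known. Any two of the remaining points differ by a vector $B_I\tau$ whose first $m$ entries are at most $4$ in absolute value. By \eqref{vand}, $\|\tau\|\le C/s_m$. Their later coordinates therefore differ by at most $Cs_{m+1}/s_m<\delta_{m+1}$. Hence the vectors $y_{>m}$ of these points lie in at most $2^n$ cells of side $\delta_{m+1}$. The cells depend only on the slice, and we query each of them.

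If the slice meets $U$, one of these queries wins, because $|y_k|\le2$ and $|t_k|\le1/N$ on $U$ for all $k$. Thus an algorithm with $T_0$ rounds of slice queries yields an algorithm for $\Or_{m+1}$, which draws the keys of the first $m$ levels itself and uses at most $2^nT_0\le T_{m+1}$ rounds. Lemma~\ref{game} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{two}}
\label{pf.two}
\begin{proof}
Let $g=\nabla f(x)$. A line search from $x$ along $d$ reveals the sign of $g^Td$. With $O(n)$ directions of the form $e_i$ and $e_i\pm e_j$, we find the signs of the entries of $g$ and an index $i^*$ that maximizes $|g_i|$. If $g=0$ we stop. Otherwise, bisection on $\theta\in[-1,1]$ with directions $e_i-\theta e_{i^*}$ approximates each ratio $g_i/g_{i^*}$. So $O(n\log(n\chi))$ searches give a unit vector $u$ within $1/(2\chi)$ of $g/\|g\|$. Since $g^T(x-x^*)\ge\|g\|\,\|x-x^*\|/\chi$, the point $z=x^*$ satisfies
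\begin{equation}
\label{cone}
u^T(x-z)\ge\|x-z\|/(2\chi).
\end{equation}

Start from the ball of radius $2$. At step $t$, compute $u_t$ at the centroid $x_t$ of the current body, and keep the part where $u_t^T(x_t-z)\ge0$. By Gr\"unbaum's theorem~\cite{gr}, a cut through the centroid keeps at most a fraction $1-1/e$ of the volume. After $T$ steps, the body therefore contains no ball of radius greater than $\varrho=2(1-1/e)^{T/n}$.

Let $Y$ be the convex set of points $z$ in the unit ball that satisfy \eqref{cone} at every step. It contains $x^*$. For $z\in Y$, the ball about $z$ of radius $\min\{1,\min_t\|x_t-z\|/(2\chi)\}$ survives all cuts. If $\varrho<1$, it follows that $Y$ is covered by the $T$ balls of radius $2\chi\varrho$ about the points $x_t$. Being convex, $Y$ has diameter at most $4\chi\varrho T$. This is at most $\varepsilon$ for some $T=O(n\log(n\chi/\varepsilon))$, and any point of $Y$ may be returned.
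\end{proof}

\end{document}
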